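\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\Nd}{N_{\mathrm{det}}}
\newcommand{\Nr}{N_{\mathrm{ran}}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{Assumption}
\allowdisplaybreaks

\title{A Note on How Often the Inexact Conditions\\ for Cubic Regularization May Fail}
\author{Claude}
\date{Autonomous unpublished manuscript}

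\begin{document}
\maketitle

\begin{abstract}
\citet{Wang} proved that cubic regularization retains its $O(\epsilon^{-3/2})$ complexity if, at every iteration, the gradient and Hessian errors are bounded in terms of the preceding step. We let the gradient condition fail $K_g$ times and the Hessian condition $K_H$ times, at unknown moments and by arbitrary amounts, and we use no function values. With $\kappa=\min\{K_g,K_H\}$, we show that the deterministic complexity of finding a second-order stationary point is
\[
\Theta\big(\epsilon^{-3/2}+\epsilon^{-1}(K_g^2+K_g\kappa^2)^{1/3}+K_g+K_H\big).
\]
Up to a subpolynomial factor, the randomized complexity is the same expression without the term $K_g^2$. Thus Hessians can be used to correct gradients. With reliable Hessians and $k$ oracle calls, a deterministic method keeps the exact-derivative rate under order $\sqrt k$ wrong gradients, and no more. A randomized method keeps its exponent under $k^{1-o(1)}$ wrong gradients.
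\end{abstract}

\section{Introduction}
Consider the problem $\min_{\x\in\mathbb R^d}f(\x)$, where $f$ is nonconvex and has a Lipschitz Hessian. Given estimates $\g_k$ and $\Hb_k$ of the derivatives at $\x_k$, cubic regularization (CR) takes the step
\[
\s_{k+1}\in\arg\min_{\s}\ \g_k^\top\s+\frac12\s^\top\Hb_k\s+\frac M6\|\s\|^3,\qquad \x_{k+1}=\x_k+\s_{k+1}.
\]
With exact derivatives, one of the first $k$ iterates has gradient norm $O(k^{-2/3})$ and smallest Hessian eigenvalue at least $-O(k^{-1/3})$ \citep{NP}. The gradient rate is optimal \citep{CDHS}. \citet{CGT} allowed a Hessian error proportional to the length of the step about to be computed. \citet{Wang} obtained both rates under conditions whose tolerances are known in advance:
\begin{equation}\label{old}
\|\g_k-\nabla f(\x_k)\|\le\beta\|\s_k\|^2,\qquad \|\Hb_k-\nabla^2f(\x_k)\|\le\alpha\|\s_k\|\qquad\text{for every }k.
\end{equation}

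Other work relaxes such conditions in three ways. The first keeps the errors controlled in size: \citet{GJT} bound their conditional moments by several past steps, and \citet{SB} study bounded biases. The second reuses old Hessians while keeping accurate gradients \citep{DCJ,ABSZ,Wu}. The third, which is closest to this note, permits arbitrarily wrong derivatives with some probability and screens the resulting steps with function values \citep{CS,SX23,SX25}. None of these results covers unbounded errors at adversarial times when, as in \citet{Wang}, function values are unavailable. Against $K$ such errors one can repeat every evaluation $2K+1$ times, but this multiplies the complexity by $2K+1$.

This note determines how often each inequality in \eqref{old} may fail, and what further failures cost. The table lists some cases, with the dependence on $f$ suppressed. The deterministic entries are tight up to constants, and the randomized entries up to a subpolynomial factor.
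\begin{center}
\begin{tabular}{llll}
\toprule
Failures ($K\ge1$) & Repetition & Deterministic & Randomized\\
\midrule
$K$ Hessians & $K\epsilon^{-3/2}$ & $\epsilon^{-3/2}+K$ & $\epsilon^{-3/2}+K$\\
$K$ gradients & $K\epsilon^{-3/2}$ & $\epsilon^{-3/2}+K^{2/3}\epsilon^{-1}+K$ & $\epsilon^{-3/2}+K$\\
$K$ of each & $K\epsilon^{-3/2}$ & $\epsilon^{-3/2}+K\epsilon^{-1}$ & $\epsilon^{-3/2}+K\epsilon^{-1}$\\
\bottomrule
\end{tabular}
\end{center}

Like \citet{Wang}, we account for the decrease of $f$ over the whole run. The deterministic method keeps a path of locally consistent replies, and the main task is to bound the increase of $f$ that such a path can conceal. The randomized method obtains gradients first and then audits them recursively against Hessians. Every failed audit proves that the oracle has used enough of its failures to pay for a repetition.

Several tools are borrowed. Budgets of lies and backtracking come from noisy search \citep{Rivest,Feige}, and discarding conflicting pairs comes from \citet{BM}. Majority selection in a normed space is due to \citet{NY}. The audits are in the spirit of sum-check protocols \citep{LFKN} and randomized multilevel estimation \citep{RG}, and we arrange them on the tree of \citet{Fenwick}. For trust-region steps of fixed radius see, e.g., \citet{Shen}. The lower bounds adapt the constant-slope oracle of \citet{CBS} and the Gaussian conditioning argument of \citet{SER}.

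\textbf{Notation:} Norms are Euclidean for vectors and spectral for matrices. We write $\mu(\g,\Hb)=\max\{\|\g\|,-\lambda_{\min}(\Hb)\}$ and $\mu(\x)=\mu(\nabla f(\x),\nabla^2f(\x))$. In Section~2, all hidden constants are universal.

\section{Main Result}
The class of objectives is that of \citet{Wang}.
\begin{Assumption}\label{A1}
The function $f$ is twice differentiable, $\nabla^2f$ is $L$-Lipschitz, and $f(\x_0)-\inf f\le\Delta$.
\end{Assumption}

A \emph{call} is a pair $(\x,\sigma)$ with $\sigma>0$. Its reply is a vector $\g$ and a symmetric matrix $\Hb$. The gradient or the Hessian of the reply is \emph{faulty} if it violates the corresponding inequality in
\begin{equation}\label{new}
\|\g-\nabla f(\x)\|\le\beta\sigma^2,\qquad\|\Hb-\nabla^2f(\x)\|\le\alpha\sigma.
\end{equation}
This is \eqref{old} with $\sigma$ in place of the distance from the preceding evaluation point. If $\sigma$ must equal that distance, it suffices to insert a dummy call at distance $\sigma$, which doubles the count.

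\begin{Assumption}\label{A2}
During the whole run, at most $K_g$ gradients and at most $K_H$ Hessians are faulty. The replies are otherwise arbitrary. They may depend on $f$ and on the entire past, but not on random choices that the method has yet to make.
\end{Assumption}

Put $K=K_g+K_H$, $\kappa=\min\{K_g,K_H\}$, $\Lambda=\max\{L,\alpha,\beta\}$ and $n=\Delta\sqrt\Lambda\,\epsilon^{-3/2}$. We take $\epsilon$ small enough that $n$ exceeds a universal constant, and define
\[
\Nd=n+K+n^{2/3}(K_g^2+K_g\kappa^2)^{1/3},\qquad \Nr=n+K+n^{2/3}(K_g\kappa^2)^{1/3}.
\]

\begin{Theorem}\label{upper}
Under Assumptions \ref{A1} and \ref{A2}, a point $\tilde\x$ with $\|\nabla f(\tilde\x)\|\le\epsilon$ and $\nabla^2f(\tilde\x)\succeq-\sqrt{\Lambda\epsilon}\,\I$ is returned
\begin{enumerate}
\item[(a)] by a deterministic method using $O(\Nd)$ calls;
\item[(b)] with probability at least $1-1/\Nr$, by a randomized method that always uses at most $\Nr\exp\big(O(\sqrt{\log\Nr\log\log\Nr})\big)=\Nr^{1+o(1)}$ calls.
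\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{lower}
Let $\alpha,\beta\le L$. Suppose that a method makes at most $N$ calls and, for every dimension, function and oracle satisfying Assumptions \ref{A1} and \ref{A2}, returns a point with $\|\nabla f(\tilde\x)\|\le\epsilon$ with probability at least $2/3$. Then $N=\Omega(\Nr)$. If the method is deterministic, then $N=\Omega(\Nd)$. This holds even if all estimates that are not faulty are exact.
\end{Theorem}

Given a budget of $k\ge C(K+1)$ calls, with $C$ universal, Theorem~\ref{upper}(a) attains
\[
\epsilon=O\Big(\Delta^{2/3}\Lambda^{1/3}\Big[\frac1{k^{2/3}}+\frac{(K_g^2+K_g\kappa^2)^{1/3}}k\Big]\Big).
\]
The rates of \citet{Wang} are the case $K=0$. For such budgets, a deterministic method can retain them exactly when $K_g=O(\sqrt k)$ and $K_g\kappa^2=O(k)$.

Our methods need more input than plain CR, namely $\Delta,\Lambda,\epsilon,K_g,K_H$, and they cap the step length. Cost is measured in calls. When $\Nd=O(n)$, method (a) uses $\sigma$ of order $\sqrt{\epsilon/\Lambda}$, reduced by a logarithmic factor in its final selection. Method (b) uses values of $\sigma$ that are smaller by a polynomial in $\Nr$.

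For the upper bounds we normalize the problem. Let $C_0$ be a large universal constant, put $R=\sqrt{\epsilon/\Lambda}/C_0$, and replace $f$ by $f(R\,\cdot)/(\Lambda R^3)$. We may then assume
\begin{equation}\label{norm}
L=\alpha=\beta=1,\qquad f(\x_0)-\inf f\le T:=\lceil C_0^3n\rceil,
\end{equation}
and it suffices to return a point with $\mu\le C_0$. Both methods take $T$ steps of the form
\begin{equation}\label{step}
\ub\in\arg\min_{\|\ub\|\le1}\ \g^\top\ub+\tfrac12\ub^\top\Hb\ub.
\end{equation}
If the constraint has multiplier $\lambda>0$, this is a CR step with $M=2\lambda$.

Four lemmas, all stated under \eqref{norm}, prepare the proofs. The first collects known facts.

\begin{Lemma}[\citealp{NP}, Lemma 1; \citealp{MS}]\label{known}
For all $\x$ and $\s$,
\begin{gather*}
\|\nabla f(\x+\s)-\nabla f(\x)-\nabla^2f(\x)\s\|\le\tfrac12\|\s\|^2,\\
|f(\x+\s)-f(\x)-\nabla f(\x)^\top\s-\tfrac12\s^\top\nabla^2f(\x)\s|\le\tfrac16\|\s\|^3.
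\end{gather*}
For $\ub$ in \eqref{step} there is $\lambda\ge0$ with $(\Hb+\lambda\I)\ub=-\g$, $\Hb+\lambda\I\succeq0$ and $\lambda(1-\|\ub\|)=0$.
\end{Lemma}

It follows that, for $0\le\tau\le1$,
\begin{equation}\label{model}
\tau\g^\top\ub+\tfrac{\tau^2}2\ub^\top\Hb\ub=-(\tau-\tfrac{\tau^2}2)\ub^\top(\Hb+\lambda\I)\ub-\tfrac{\tau^2}2\lambda\le-\tfrac{\tau^2}2\lambda.
\end{equation}

\begin{Lemma}\label{vote}
(i) From $m$ calls $(\x,\sigma/3)$ one can compute a pair $(\g,\Hb)$, called a \emph{vote of size $m$ and scale $\sigma$}, with the following property. Each inequality in \eqref{new} holds unless at least $m/2$ of the corresponding estimates are faulty.

(ii) Given $C$ and a list of $T$ points, at least half of which satisfy $\mu\le C$, one can deterministically find a point with $\mu\le C+2$ in $O(T+K)$ calls.
\end{Lemma}

\begin{proof}
(i) Suppose that more than half of $m$ estimates lie within $\eta$ of the truth. Then some estimate is within $2\eta$ of more than half of the estimates, and every such estimate is within $3\eta$ of the truth. Select one, or select any estimate if none qualifies. Do this for gradients with $\eta=\sigma^2/9$ and for Hessians with $\eta=\sigma/3$.

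(ii) Let $J=\lceil\log_2(2K+1)\rceil$ and $\eta=1/(J+1)$. Examine the points cyclically, each in stages $j=0,\dots,J$. Stage $j$ makes $2^j$ calls $(\x,\eta)$, and is passed if more than half of the replies have $\mu(\g,\Hb)\le C+(2j+1)\eta$. Move to the next point at the first stage not passed. Return $\x$ if it passes stage $J$.

Call a stage honest if fewer than half of its replies contain a fault. A reply without faults gives $\mu(\x)$ to within $\eta$. So an honest stage $j$ is passed if $\mu(\x)\le C+2j\eta$, and only if $\mu(\x)\le C+(2j+2)\eta$. Stage $J$ is always honest, which proves correctness.

After a rejection at stage $j\ge1$, one of the stages $j-1,j$ was not honest. That examination used fewer than $2^{j+1}$ calls and met at least $2^{j-2}$ faults. Such examinations therefore cost at most $8K$ in total. Every completed cycle contains at least $T/2$ faults, so rejections at stage $0$ cost at most $2K+T$. The successful examination costs $O(K+1)$.
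\end{proof}

The next lemma is a Taylor formula for data that need not come from a function. We will apply it both to the replies and to their errors.

\begin{Lemma}\label{taylor}
Let $\s_i=\y_i-\y_{i-1}$ satisfy $\|\s_i\|\le r$. Let vectors $\p_i$ and symmetric matrices $\Pb_i$ satisfy
\[
\|\Pb_i-\Pb_{i-1}\|\le4r,\qquad\|\p_i-\p_{i-1}-\Pb_{i-1}\s_i\|\le5r^2.
\]
For $a<b$ put $\ell=(b-a)r$, $\vb=\y_b-\y_a$ and $Q(a,b)=\sum_{i=a+1}^b(\p_{i-1}^\top\s_i+\frac12\s_i^\top\Pb_{i-1}\s_i)$. Then
\[
\|\Pb_b-\Pb_a\|\le4\ell,\qquad\|\p_b-\p_a-\Pb_a\vb\|\le5\ell^2,\qquad|Q(a,b)-\p_a^\top\vb-\tfrac12\vb^\top\Pb_a\vb|\le7\ell^3.
\]
\end{Lemma}

\begin{proof}
The first bound follows by summation. With $m=b-a$, the second quantity is at most $5mr^2+4r^2\sum_{j<m}j\le5\ell^2$. For the third, the symmetry of $\Pb_a$ gives
\[
\p_a^\top\vb+\tfrac12\vb^\top\Pb_a\vb=\sum_{i=a+1}^b\Big[\big(\p_a+\Pb_a(\y_{i-1}-\y_a)\big)^\top\s_i+\tfrac12\s_i^\top\Pb_a\s_i\Big].
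\]
By the first two bounds, each summand differs from the corresponding summand of $Q(a,b)$ by at most $5\ell^2r+2\ell r^2\le7\ell^2r$.
\end{proof}

The last lemma concerns the audits. Fix an integer $q\ge1$ and a number $\Gamma\ge1$, and set
\[
B=2^q,\qquad A=16q\Gamma,\qquad U_j=24(A/B^2)^j,\qquad w_j=2B\big((q+2)B\big)^j.
\]
The procedure $\Diff_j(\x,\y,\ell,\Gb)$ estimates $\nabla f(\y)-\nabla f(\x)$. It receives a positive length bound $\ell\ge\|\y-\x\|$ and a reference matrix $\Gb$. It computes a vector $\vb$ and returns the projection of $\vb$ onto the ball with center $\Gb(\y-\x)$ and radius $3B^2\ell^2$.

At level $j=0$ it makes the call $(\x,\ell)$ and takes $\vb=\Hb(\y-\x)$. At level $j\ge1$ it puts $V=U_{j-1}\ell^2/B^2$ and cuts $[\x,\y]$ into $B$ equal cells, with endpoints $\z_0=\x,\dots,\z_B=\y$. It repeats the following \emph{trial} until the trial raises no alarm, and then takes $\vb=\hat\g_B-\hat\g_0$.
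\begin{enumerate}
\item At each $\z_i$ take a vote of size $B^j$ and scale $\min\{\ell,\sqrt{V/(2B)}\}$. Let $\hat\g_i$ be its gradient, and let $\Gb'$ be the Hessian obtained at $\z_0$.
\item For each $h\in\{1,2,4,\dots,B\}$, divide the cells into $B/h$ groups of $h$ consecutive cells. Draw one cell uniformly and independently from each group. These draws are made after Step 1.
\item Audit each drawn cell $[\z_{i-1},\z_i]$. Cut it into $h$ equal pieces, and run $\Diff_{j-1}$ on each piece with length bound $\ell/(Bh)$ and reference $\Gb'$. Raise an alarm if the sum of the results differs from $\hat\g_i-\hat\g_{i-1}$ by more than $2V/h$.
\end{enumerate}
An alarm inside a recursive execution is handled by that execution. We call the reference \emph{valid} if $\|\Gb-\nabla^2f(\x)\|\le2B^2\ell$.

\begin{Lemma}\label{audit}
Consider successive, adaptively chosen executions of $\Diff$ at levels $j_1,j_2,\ldots\le J$.

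(i) They use at most $\sum_iw_{j_i}+4JB^2(q+2)^JK$ calls in total.

(ii) Suppose that they never use more than $\bar N$ calls. With probability at least $1-q\bar Ne^{-\Gamma}$, every execution with a valid reference has error at most
\begin{equation}\label{err}
U_j\ell^2(1+B^2\nu^2),
\end{equation}
where $j$ is its level and $\nu$ is the number of faulty Hessians received during it.
\end{Lemma}

\begin{proof}
If the reference is valid, the ball contains the true difference by Lemma~\ref{known}. The projection then does not increase the error, and the error is at most $6B^2\ell^2$. Also, if the Hessian vote at $\z_0$ is correct, then $\Gb'$ has error at most $2\ell$ on all of $[\x,\y]$. In that case it is valid for every piece, since $\ell/(Bh)\ge\ell/B^2$.

(i) We claim that a level-$j$ trial that raises an alarm contains at least $B^{j-1}/2$ faults. Suppose that it contains fewer. Then its votes are correct. If $j\ge2$, so are the votes of its level-$(j-1)$ executions, and if $j=1$ there are no faults at all. In either case each piece is estimated to within $U_{j-1}(\ell/(Bh))^2=V/h^2$, so each audit has error at most $V/h$. The error of $\hat\g_i-\hat\g_{i-1}$ is at most $V/B\le V/h$. Hence no alarm is raised, which proves the claim.

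Trials of the same level are disjoint in time, so at most $2KB^{1-j}$ level-$j$ trials are repeated. Apart from repetitions inside it, a level-$j$ trial costs at most
\[
(B+1)B^j+(q+1)Bw_{j-1}\le w_j
\]
calls, by induction on $j$. Summing $2KB^{1-j}w_j$ over $1\le j\le J$ proves (i).

(ii) In a trial, let $d_i=\|\hat\g_i-\hat\g_{i-1}-\nabla f(\z_i)+\nabla f(\z_{i-1})\|$. For $h\in\{2,4,\dots,B\}$ let
\[
S_h=\{i:3V/h<d_i\le6V/h\},
\]
and let $X_h$ count the cells of $S_h$ drawn for this $h$. The set $S_h$ is fixed before the draws. Conditionally on the past, $X_h$ is thus a sum of independent Bernoulli variables with total mean $|S_h|/h$, and $\mathbb Ee^{-X_h}\le e^{-|S_h|/(2h)}$. By Markov's inequality,
\begin{equation}\label{sample}
|S_h|/h\le2X_h+2\Gamma
\end{equation}
except with probability $e^{-\Gamma}$. There are at most $\bar N$ trials, so with the stated probability \eqref{sample} holds for all trials and all $h$. On this event we prove \eqref{err} by induction on $j$.

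For $j=0$, the error is at most $\frac32\ell^2$ if $\nu=0$ and at most $6B^2\ell^2$ if $\nu=1$. For $j\ge1$, consider the final trial. If its Hessian vote at $\z_0$ is wrong, then $\nu\ge B^j/2$, and the bound $6B^2\ell^2$ implies \eqref{err}.

Otherwise the induction hypothesis applies to every piece. Let cell $i$ be audited with parameter $h$, and let $\nu_{i,h}$ be the number of faulty Hessians in that audit. Since there was no alarm,
\[
d_i\le3V/h+VB^2\nu_{i,h}^2/h^2.
\]
In particular, each cell counted by $X_h$ has $\nu_{i,h}\ge1$, so $\sum_hX_h\le\nu$. All cells are audited with $h=1$, so a cell with $d_i>3V$ has $\nu_{i,1}\ge1$ and $d_i\le4VB^2\nu_{i,1}^2$. The cells with $d_i\le3V/B$ contribute at most $3V$ together. By \eqref{sample}, the error is at most
\[
\sum_id_i\le3V+4VB^2\nu^2+12V(\nu+q\Gamma)\le AV(1+B^2\nu^2).
\]
Since $AV=U_j\ell^2$, this is \eqref{err}.
\end{proof}

We turn to the two methods, and then to the lower bounds.

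\begin{proof}[Proof of Theorem \ref{upper}(a)]
\emph{The method.} Let
\[
t=\Big\lceil1+\frac{16K}T+\Big(\frac{K_g^2+K_g\kappa^2}T\Big)^{1/3}\Big\rceil,\qquad r=\frac1t.
\]
Keep a stack of nodes $(\y_i,\g_i,\Hb_i)$. Node $0$ is at $\y_0=\x_0$ and holds a vote of size $2K+1$ and scale $r$, which is necessarily correct. Let $\ub_k$ and $\lambda_k$ be the step \eqref{step} and its multiplier for the data of node $kt$. When the top node is $i-1$, put $\s_i=r\ub_{\lfloor(i-1)/t\rfloor}$ and $\y_i=\y_{i-1}+\s_i$. Make the call $(\y_i,r)$ and test whether
\begin{equation}\label{test}
\|\Hb_i-\Hb_{i-1}\|\le3r,\qquad\|\g_i-\g_{i-1}-\Hb_{i-1}\s_i\|\le4r^2.
\end{equation}
If so, push the new node. If not, discard it, and also remove the top node unless it is node $0$. Stop when node $Tt$ has been pushed, and put $\x_k=\y_{kt}$.

By Lemma~\ref{known}, two nodes without faults pass the test. Every failed test thus discards a fault, and this phase makes at most $Tt+4K+1$ calls.

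From now on we consider the final stack. Put $\e_i=\g_i-\nabla f(\y_i)$ and $\Eb_i=\Hb_i-\nabla^2f(\y_i)$. By \eqref{test} and Lemma~\ref{known}, Lemma~\ref{taylor} applies to both $(\g_i,\Hb_i)$ and $(\e_i,\Eb_i)$. Denote the respective sums by $Q^g$ and $Q^e$.

\emph{The concealed change of $f$.} Let $a<b$ be successive members of the set of nodes whose gradient is not faulty. Put $m=b-a$ and $\vb=\y_b-\y_a$. We bound $Q^e(a,b)$ in two ways. First,
\[
\e_a^\top\vb+\tfrac12\vb^\top\Eb_a\vb=\tfrac12(\e_a+\e_b)^\top\vb-\tfrac12(\e_b-\e_a-\Eb_a\vb)^\top\vb.
\]
Since $\|\e_a\|,\|\e_b\|\le r^2$, Lemma~\ref{taylor} gives, however large the Hessian errors are,
\begin{equation}\label{gap1}
|Q^e(a,b)|\le11m^3r^3.
\end{equation}
Second, a node with a faulty Hessian lies at most $K_H$ positions above a node with a correct one, so it has $\|\Eb_i\|\le r+4rK_H$. Hence $\sum_{i=a}^{b-1}\|\Eb_i\|\le r(m+4K_H^2)$. Summing $\|\e_i-\e_{i-1}\|\le5r^2+r\|\Eb_{i-1}\|$ gives $\|\e_i\|\le r^2(7m+4K_H^2)$ for $a\le i<b$. Therefore
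\begin{equation}\label{gap2}
|Q^e(a,b)|\le8mr^3(m+K_H^2).
\end{equation}

Let $b^*\ge Tt-K_g$ be the last node whose gradient is not faulty. By \eqref{gap1}, the gaps with $m=1$ contribute at most $11T$ to $|Q^e(0,b^*)|$. The other gaps have total length at most $2K_g$. To them we apply \eqref{gap1} if $K_H\ge K_g$, and \eqref{gap2} otherwise. This yields
\[
|Q^e(0,b^*)|\le11T+88r^3(K_g^2+K_g\kappa^2)\le99T.
\]

\emph{Stationarity.} We have
\[
-T-\frac T6-99T\overset{\text{(i)}}{\le}Q^g(0,b^*)\overset{\text{(ii)}}{\le}7T-\frac12\sum_{k<\lfloor b^*/t\rfloor}\lambda_k.
\]
Here (i) holds because, by Lemma~\ref{known}, $Q^g(0,b^*)-Q^e(0,b^*)$ is within $b^*r^3/6\le T/6$ of $f(\y_{b^*})-f(\x_0)$. For (ii), apply Lemma~\ref{taylor} and \eqref{model} to each full step and to the last partial step. So these multipliers sum to at most $216T$, and at most $T/4$ of them exceed $864$.

At most $K_g/t+1$ indices $k<T$ satisfy $k\ge\lfloor b^*/t\rfloor$. For at most $K/t$ indices, all the nodes $kt+1,\dots,(k+1)t$ contain a fault. Together these are at most $T/8+1\le T/4$ indices.

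At least $T/2$ indices avoid all three exceptions; let $k$ be one of them. Lemma~\ref{taylor} applied to the replies gives $\mu(\g_{(k+1)t},\Hb_{(k+1)t})\le\lambda_k+5$. Applied to the errors, starting from a node of this step without faults, it gives $\|\e_{(k+1)t}\|\le7$ and $\|\Eb_{(k+1)t}\|\le5$. Thus $\mu(\x_{k+1})\le876$. Lemma~\ref{vote}(ii) now returns a point with $\mu\le878\le C_0$. The total number of calls is $O(Tt+K)=O(\Nd)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}(b)]
If $K_H\ge K_g$, then $\Nd=O(\Nr)$ and part (a) applies. Suppose that $K_H<K_g$, and set
\begin{gather*}
N=T+K+T^{2/3}(KK_H^2)^{1/3},\qquad q=\lceil\sqrt{\log N\log\log N}\rceil,\qquad\Gamma=4\log N,\\
t=B\lceil N/T\rceil,\qquad\rho=1+\log_2T.
\end{gather*}
Then $\Nr\le N=O(\Nr)$, and $A\le B$ because $N$ exceeds a large constant. Moreover,
\begin{equation}\label{tchoice}
B^3K_H^3\le B^3KK_H^2\le Tt^3.
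\end{equation}

\emph{The method.} For $k=0,\dots,T-1$, form estimates $(\g_k,\Hb_k)$ at $\x_k$ as described next, and obtain $\x_{k+1}$ by the step \eqref{step}. For $k\ge1$ let $\ell_k$ be the largest power of two dividing $k$. Call $k$ an \emph{anchor} if $k=0$ or $t\ell_k>2K$. At an anchor, use a vote of size $2K+1$ and scale $1$.

Any other index $k$ has the \emph{parent} $k'=k-\ell_k$, and $\|\x_k-\x_{k'}\|\le\ell_k$. Take a vote of size $t\ell_k$ and scale $1$ at $\x_k$. Let $\Hb_k$ be its Hessian if that lies within $3\ell_k$ of $\Hb_{k'}$, and let $\Hb_k=\Hb_{k'}$ otherwise. Put
\[
\g_k=\g_{k'}+\Diff_{j_k}(\x_{k'},\x_k,\ell_k,\Hb_{k'}),\qquad j_k=\min\{j:U_j\ell_k^2\le1/(\rho t^2)\}.
\]
The indices form a forest rooted at the anchors. Below an anchor, the numbers $\ell_k$ strictly decrease along each path, so a path has at most $\rho$ non-anchors. The subtree of a non-anchor $a$ is contained in $\{a,\dots,a+\ell_a-1\}$.

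\emph{Number of calls.} Minimality of $j_k$ gives $(B^2/A)^{j_k-1}<24\rho(t\ell_k)^2$. Since $A\le B$ and $t\ell_k\le2N$, all levels are at most $J=O(\log N/q)$. The same inequality gives
\[
w_{j_k}\le2B^2\big((q+2)\sqrt A\big)^J\sqrt{24\rho}\;t\ell_k=e^{O(q)}t\ell_k.
\]
Also $\sum_{1\le k<T}t\ell_k\le tT\rho\le2BN\rho$. By Lemma~\ref{audit}(i), the votes and audits use at most $Ne^{O(q)}\le N^2$ calls. By Lemma~\ref{audit}(ii), \eqref{err} holds throughout with probability at least $1-qN^{-2}\ge1-1/N$. We work on this event.

\emph{Hessian errors.} Let $\e_k$ and $\Eb_k$ denote the errors of $\g_k$ and $\Hb_k$. Call $k$ \emph{tainted} if the Hessian vote at $k$ or at an ancestor of $k$ is wrong. A wrong vote at $a$ needs $t\ell_a/2$ faulty Hessians. So the numbers $\ell_a$ of the wrong votes sum to at most $X:=2K_H/t$, and at most $X$ indices are tainted.

By induction along the forest, the vote at an untainted index is accepted, and $\|\Eb_k\|\le1$ there. For every non-anchor we have $\|\Eb_k\|\le\|\Eb_{k'}\|+4\ell_k$. If $a$ is the first wrong vote on the path to a tainted index $k$, then $\|\Eb_k\|\le1+8\ell_a\le9X$. Tainted indices exist only if $X\ge1$, so \eqref{tchoice} gives
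\[
\sum_{k<T}\|\Eb_k\|\le T+9X^3\le73T.
\]

\emph{Gradient errors.} The norm of $\e_k$ is at most $1$ plus the errors of the executions of $\Diff$ on the path to $k$. Consider the execution at an index $a$, with $\nu_a$ faulty Hessians.

If the parent of $a$ is untainted, the reference is valid and the error is at most $1/\rho+B^2\nu_a^2/t^2$. This error affects at most $\ell_a\le2K/t$ indices.

If the parent is tainted, then $\ell_a\le X$, and the final projection bounds the error by $9X\ell_a+\frac12\ell_a^2+3B^2\ell_a^2\le13B^2X\ell_a$. These $\ell_a$ sum to at most $X$ along any path, and such executions affect only tainted indices. Using $\sum_a\nu_a^2\le K_H^2$ and \eqref{tchoice}, we obtain
\[
\sum_{k<T}\|\e_k\|\le2T+\frac{2K}t\cdot\frac{B^2K_H^2}{t^2}+13B^2X^3\le108T.
\]

\emph{Stationarity.} Let $\lambda_k$ be the multiplier of step $k$. Lemma~\ref{known} and \eqref{model} give
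\[
f(\x_{k+1})-f(\x_k)\le-\tfrac12\lambda_k+\tfrac16+\|\e_k\|+\tfrac12\|\Eb_k\|,\qquad\mu(\x_{k+1})\le\lambda_k+1+\|\e_k\|+\|\Eb_k\|.
\]
Summation yields $\sum_k\lambda_k\le292T$ and $\sum_k\mu(\x_{k+1})\le474T$. Hence at least half of $\x_1,\dots,\x_T$ satisfy $\mu\le948$, and Lemma~\ref{vote}(ii) returns a point with $\mu\le950\le C_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Here we rescale so that $\x_0=0$, $\Delta=L=1$ and $\epsilon=n^{-2/3}<1$. By \citet[Theorem 2]{CDHS}, in sufficiently high dimension a randomized method with exact derivatives needs $\Omega(\Delta\sqrt L\epsilon^{-3/2})$ queries to reach gradient norm $\epsilon$ with probability $1/2$. This gives $N=\Omega(n)$. We treat the other terms one at a time, and may assume that the term in question is nonzero.

\emph{Step 1: $N>K_g$.} For $f(x)=(x\pm1)^2$, give the reply $(0,2)$ to the first $K_g$ calls. The two functions have no acceptable output in common. If $N\le K_g$, the success probability is therefore at most $1/2$ for one of them.

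\emph{Step 2: $N>K_H$.} Suppose that $N\le K_H$, and reply with exact gradients and $\Hb=0$. Draw $\mathbf W$ from the $d\times d$ Gaussian orthogonal ensemble, with off-diagonal variance $1$. Choose $\omega$ with $\Pr(\|\mathbf W\|\le\omega)\ge0.9$, and put $\Ab=\mathbf W+(\omega+1)\I$. For a fixed unit vector $\mathbf b$ let
\[
f(\x)=\tfrac{\tau^2}2\x^\top\Ab\x-\tau\mathbf b^\top\x,\qquad\tau=(2\omega+1)^{N+1}.
\]
If $\|\mathbf W\|\le\omega$, then $\I\preceq\Ab\preceq(2\omega+1)\I$ and Assumption~\ref{A1} holds.

Orthonormalize the queried points and the output in order, padding when necessary, to obtain $\vb_1,\dots,\vb_{N+1}$. Condition on the method's random choices and on $\Ab\vb_1,\dots,\Ab\vb_{i-1}$, which determine $\vb_i$. By rotational invariance, the component of $\Ab\vb_i$ orthogonal to $\vb_1,\dots,\vb_i$ is standard Gaussian. So the distance from $\Ab\vb_i$ to the span of $\mathbf b,\Ab\vb_1,\dots,\Ab\vb_{i-1}$ is at least the norm of a standard Gaussian vector of dimension $d-2i$. For large $d$, all these distances are at least $1$ with probability at least $0.9$.

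When both events occur, $\mathbf b,\Ab\vb_1,\dots,\Ab\vb_{N+1}$ span a parallelepiped of volume at least $1$. Its face without $\mathbf b$ has volume at most $\tau$. Hence $\mathbf b$ has distance at least $1/\tau$ from the span of the $\Ab\vb_i$, and $\|\nabla f(\tilde\x)\|\ge1$. Some admissible $f$ therefore makes the method fail with probability at least $0.8$.

\emph{A periodic family.} Let $\Pi=1/(2\epsilon)$. Let $\varphi\ge0$ be $\Pi$-periodic, with $1$-Lipschitz derivative and integral $1$ over a period. Then
\[
F(x)=-2\epsilon x+\int_0^x\varphi
\]
is periodic, $|F|\le1$, and Assumption~\ref{A1} holds. The reply $(-2\epsilon,0)$ has an exact gradient where $\varphi=0$ and an exact Hessian where $\varphi'=0$. An output at which $\varphi=0$ is not acceptable. If a candidate $\varphi$ has integral larger than $1$, we scale it down.

Run the method against the constant reply $(-2\epsilon,0)$, and reduce all points modulo $\Pi$. Independently, place a window of length $\ell=\Pi K_g/(10N)$ uniformly on this circle. By Step 1, $\ell\le\Pi/10$, so the window contains the output with probability at most $0.1$. By Markov's inequality, it receives more than $K_g$ calls with probability at most $0.1$.

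\emph{Step 3: the mixed term.} Let $w=\Pi\kappa/(20N)\le\ell/2$. The two intervals of length $w$ at the ends of the window receive more than $\kappa$ calls with probability at most $0.1$. Fix a position of the window for which all three events are avoided with probability at least $0.7$.

Let $\varphi'$ be a tent with slopes $\pm1$ on the first end interval, the negative of such a tent on the last, and zero elsewhere. Take $\varphi=0$ outside the window. Then $\int\varphi=w^2(\ell-w)/4\ge w^2\ell/8$. Suppose that $w^2\ell\ge8$. Use the resulting $F$, and give the constant reply until it would exceed a budget, after which all replies are exact. The method then fails with probability at least $0.7$. Hence $w^2\ell<8$, which gives
\[
N>\Pi(K_g\kappa^2)^{1/3}/32.
\]
Since $\Pi=n^{2/3}/2$, this completes the proof that $N=\Omega(\Nr)$.

\emph{Step 4: deterministic methods.} The points queried under the constant reply are now fixed. Choose a window that receives at most $K_g$ calls and misses the output, and divide it into thirds. Let $\zeta(x)$ be the distance from $x$ to the nearest queried point or endpoint of a third. Each third consists of at most $K_g+1$ gaps, so by the Cauchy--Schwarz inequality the integral of $\zeta$ over it is at least
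\[
D=\frac{\ell^2}{36(K_g+1)}.
\]
Let $\varphi'=c_1\zeta$ on the first third, $\varphi'=-c_2\zeta$ on the last third, and $\varphi'=0$ elsewhere. Choose $c_1,c_2\in(0,1]$ so that the two integrals are $D$ and $-D$, and take $\varphi=0$ outside the window. Then $\varphi'$ is $1$-Lipschitz and vanishes at every queried point, so no Hessian is faulty. At most $K_g$ gradients are faulty, and $\int\varphi\ge D\ell/3\ge\ell^3/(216K_g)$. The method fails unless this number is less than $1$. Hence $N>\Pi K_g^{2/3}/60$, and $N=\Omega(\Nd)$.
\end{proof}

\section{Conclusion}
The two inexact conditions of \citet{Wang} need not hold at every iteration, because each derivative can be checked against the other. We determined the cost of any number of failures of either condition, up to constants for deterministic methods and up to a subpolynomial factor for randomized ones. The two answers differ: with reliable Hessians and $\epsilon^{-3/2}$ faulty gradients, they are $\Theta(\epsilon^{-2})$ and $\epsilon^{-3/2-o(1)}$. We do not know whether the subpolynomial factor can be removed, or whether the randomized bound is attainable with $\sigma$ no smaller than order $\sqrt{\epsilon/\Lambda}$.

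\end{document}
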